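# The Small-Signal Price of Passivity in Demand Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** In demand dispatch, a broadcast signal steers many flexible loads through randomized local controllers. Bušić and Meyn proposed two such controllers. The *Individual Perspective Design* (IPD) disturbs a load as little as possible, in relative entropy rate. The *System Perspective Design* (SPD) makes the linearized aggregate passive. This paper determines how far the two goals can be combined.

The *price* of a design is the relative entropy rate that it spends on a small steady shift in power, divided by the minimum possible. The load has $d$ states, geometric sampling with parameter $\gamma<1$, and no uncontrollable randomness. Designs add no states, and input-output properties refer to the linearization at the nominal model.

(i) The worst-case price of passivity is $\Theta(d^2/(1-\gamma))$. The SPD attains this order, and no passive design improves on it.

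(ii) A new design is minimum phase at price $O(d\log^2(8\tau)/(1-\gamma))$, where $\tau$ is a relaxation time. This is worst-case optimal up to the logarithmic factor. The worst-case price of avoiding undershoot is $\Theta(d/(1-\gamma))$.

(iii) For a pool pump on a symmetric timer, with $\gamma\le 1/2$, the best passive design has price $\Theta(\sqrt d)$, while the SPD has price $\Theta(d^2)$.

## 1 Introduction

A grid with substantial wind and solar generation needs resources that can follow a balancing signal. Pool pumps, water heaters and similar loads can do this, because their owners care little about exactly when they run.

### 1.1 Demand dispatch

The owner of a load wants it to stay close to its usual behavior. The grid operator wants an aggregate that is easy to place in a feedback loop. Bušić and Meyn [1] give one design for each party: the IPD for the owner, and the SPD for the operator.

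They do not bound what the SPD costs the owner. The natural improvement of their results would be a single design that is both passive and nearly optimal. It is shown here that no such design exists in general, and the order of the unavoidable loss is identified.

### 1.2 Mean-field model

A load is a Markov chain on a set $\mathsf X$ of $d$ states, and consumes power $\mathcal U(x)$ in state $x$. When the value $\zeta$ is broadcast, it moves according to a transition matrix $P_\zeta$. A large population is described by
$$
\mu_{t+1}=\mu_tP_{\zeta_t},\qquad y_t=\sum_x\mu_t(x)\,\mathcal U(x).
$$
Linearize about the equilibrium for $\zeta=0$, and let $G^+$ be the transfer function from $\zeta_t$ to $y_{t+1}$. It is convenient to use the delay variable $q=1/z$:
$$
F(q):=G^+(1/q)=\sum_{k\ge0}F_kq^k .
$$
The design $\{P_\zeta\}$ is

- *passive* if $\operatorname{Re}F(q)\ge0$ for $|q|=1$;
- *minimum phase* if $F(q)\ne0$ for $|q|\le1$;
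- *free of undershoot* if the step response $F_0+\dots+F_{t-1}$ is nonnegative for every $t\ge1$.

### 1.3 Contributions

All results concern the steady-state cost of a small signal, for geometrically sampled loads whose transition probabilities can all be adjusted. The definitions are in Section 2.

(i) *Limits of passive design.* Theorem 2.1 gives upper and lower bounds that match in order, jointly in $d$ and $\gamma$. As $\gamma\to0$, the guarantee obtained for the SPD is within a factor of four of the best possible.

(ii) *Cheaper designs.* Minimum phase is what is needed to flatten the response with a stable prefilter. Theorem 2.2 achieves it at a price nearly linear in $d$, whenever the relaxation time is polynomial in $d$. Theorem 2.3 gives a linear lower bound, and settles the order of the price of avoiding undershoot.

(iii) *Pool pumps.* Theorem 2.4 finds the optimal order for a symmetric timer. With $d=96$ and $\gamma=1/6$, the SPD has price about $769$ and the myopic design of [1] has price $48$. An explicit passive design has price below $4.2$.

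### 1.4 Prior work

The relative entropy formulation follows Todorov [5]. It was applied to loads in [4] and extended in [1, 2]. In continuous time, the optimal design is passive for reversible loads, and can fail to be minimum phase otherwise [3]. That counterexample concerns one design, whereas the lower bounds below concern all of them.

Later work uses inverse prefilters, with minimum phase checked numerically [6], or optimizes tracking directly [7]. I know of no earlier bound on the relative entropy cost of requiring passivity or minimum phase.

Several tools are borrowed. That the price is at least one is a form of the Cramér–Rao, or fluctuation–response, inequality [8]. Its frequency-domain versions, such as [9], bound the magnitude of a response; the constraints here are on its phase. Lemma 3.4 is known: the eigenvalue version is due to Dmitriev and Dynkin [10], and a refined version for bilinear forms is in [11]. The lower bound in Lemma 3.7 adapts the dyadic argument of Peligrad and Utev [12]. The property in Theorem 2.2(i) is a discrete-time relative of the negative imaginary property [13].

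Section 2 contains the designs and main results. The upper bounds for general loads are proved in Section 3. Section 4 treats the lower bounds and the timer, and Section 5 concludes.

## 2 Design

### 2.1 Assumptions and Notation

The nominal model uses the geometric sampling of [1]:
$$
P:=P_0=(1-\gamma)I+\gamma S,\qquad 0<\gamma<1,
$$
where $S$ is an irreducible transition matrix with invariant pmf $\pi$. The function $\mathcal U$ is not constant. The load is *on/off* if $\mathcal U$ takes the values $0$ and $1$.

Inner products, norms and adjoints of functions on $\mathsf X$ are taken in $L_2(\pi)$, with complex conjugation on the first argument. The imaginary unit is $j$. Denote
$$
u=\mathcal U-\pi(\mathcal U),\qquad r_q=\sum_{k\ge0}q^kP^ku\quad(|q|\le1),\qquad f=r_1 .
$$
Thus $f$ solves Poisson's equation $(I-P)f=u$. Two forms are used throughout:
$$
\Gamma(g,g')=\langle g,(I-P^*P)g'\rangle,
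$$
$$
\mathcal E(g)=\langle g,(I-S)g\rangle=\tfrac12\sum_{x,x'}\pi(x)S(x,x')\,(g(x)-g(x'))^2\qquad(g\text{ real}).
$$
Write $\Gamma(g)=\Gamma(g,g)$, and similarly for other forms. The *relaxation time* $\tau\ge1/2$ is the least constant such that $\operatorname{Var}_\pi(g)\le\tau\,\mathcal E(g)$ for all $g$.

A *design* is a continuously differentiable family $\{P_\zeta\}$, defined near $\zeta=0$, whose members have the same support as $P$. This is the class considered in [1] when there is no randomness from nature. In particular, the sampling probability may be adjusted. Designs are required to shift the steady-state power, with the sign convention $F(1)>0$.

The design *generated by* $h\colon\mathsf X\to\mathbb R$ is
$$
P_\zeta(x,x')\propto P(x,x')\,e^{\zeta h(x')}.
$$
Constants in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.2 Individual Perspective

The cost to a load is the relative entropy rate
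$$
K(P_\zeta\|P)=\sum_{x,x'}\pi_\zeta(x)P_\zeta(x,x')\log\frac{P_\zeta(x,x')}{P(x,x')},
$$
where $\pi_\zeta$ is invariant for $P_\zeta$. Let $K^*(\delta)$ be the least rate among all stationary chains with mean power $\pi(\mathcal U)+\delta$.

For each $\zeta$, the IPD maximizes $\zeta$ times the mean power, minus $K$. Its derivative at $\zeta=0$ is that of the design generated by $f$ ([1, Theorem 2.2], proved in [2]). The IPD therefore attains $K^*$. The *price* of any design is defined by
$$
\mathcal R=\lim_{\zeta\to0}\frac{K(P_\zeta\|P)}{K^*\big(\pi_\zeta(\mathcal U)-\pi(\mathcal U)\big)} .
$$
It is unchanged if $\zeta$ or $\mathcal U$ is rescaled, and it equals one for the IPD.

The *worst-case price* of a property is obtained by taking the infimum of $\mathcal R$ over designs with that property, and then the supremum over loads with at most $d$ states and sampling parameter $\gamma$.

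### 2.3 System Perspective

Let $Z^\triangledown$ be the inverse of $I-P^*P$ on functions of mean zero. It exists because $P$ is irreducible with positive diagonal, so that $P^*P$ is irreducible.

At $\zeta=0$, the SPD has the same derivative as the design generated by $Z^\triangledown u$. It satisfies $2\operatorname{Re}F\ge\|u\|^2$ on the unit circle [1, Theorem 2.3].

**Theorem 2.1.** *Let $0<\gamma<1$.*

*(i) For every load with $d$ states, the SPD has price*
$$
\mathcal R\le\frac{\csc^2(\pi/d)}{1-\gamma}.
$$

*(ii) For each $n\ge3$ there is a load with $2n$ states for which every passive design has price*
$$
\mathcal R\ge\frac{\cos^{3n}(\pi/n)\,\cot^2(\pi/n)}{9(1-\gamma)} .
$$

*(iii) For each $n\ge3$ and $\varepsilon>0$ there are a load with $n$ states, and an on/off load with $2n$ states, for which every passive design has price*
$$
\mathcal R\ge\tfrac14\csc^2(\pi/n)-\varepsilon .
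$$

Since $\cos^{3n}(\pi/n)\to1$, the worst-case price of passivity is $\Theta(d^2/(1-\gamma))$ for $d\ge6$. By (iii), no passive design rule improves the guarantee in (i) by a factor greater than $4/(1-\gamma)$.

### 2.4 Minimum phase and undershoot

Much of this price is avoided if passivity is imposed on the ramp $y_{t+1}-y_t$, whose transfer function is $(1-q)F(q)$.

**Ramp design:** Let $J=\lceil\log_2(8\tau)\rceil$ and
$$
W=\sum_{k=0}^{J-1}2^{-k}\,(I-S^{2^k})^*(I-S^{2^k}).
$$
The design is generated by $h=Z^\triangledown Wf$.

**Theorem 2.2.** *For every load, the ramp design has the following properties.*

*(i) $F(1)>0$, and $\operatorname{Re}[(1-q)F(q)]>0$ for $|q|\le1$, $q\ne1$. In particular, it is minimum phase.*

*(ii) Its price is at most $4J^2(d-1)/(1-\gamma)$.*

It follows that $F(1)/F$ is a stable causal prefilter, with unit DC gain, that makes the linearized response flat.

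**Theorem 2.3.** *Let $0<\gamma<1$.*

*(i) Every load has a design that is free of undershoot, with price at most $(d-1)/(1-\gamma)$.*

*(ii) If $d$ is a multiple of $6$, there is an on/off load with $d$ states and $\tau\le d^2$ for which every design with $F\ge0$ on $[0,1]$ has price*
$$
\mathcal R\ge\frac{d}{882(1-\gamma)} .
$$

Part (ii) covers minimum phase designs, since $F$ then has constant sign on $[0,1]$. It covers designs free of undershoot, since $F(q)/(1-q)$ is the generating function of the step response.

### 2.5 Timers

The *symmetric timer* has $\mathsf X=\mathbb Z_{2n}$ and $S(x,x+1)=1$. The load is on in the states $0,\dots,n-1$, and off otherwise. This is a simplified form of the pool pump model of [1], in which the pump switches only when its counter expires.

**Theorem 2.4.** *The following hold for the symmetric timer.*

*(i) The SPD has price $(n^2+2)/3$. The myopic design, generated by $\mathcal U$, has price $n$.*

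*(ii) If $\gamma\le1/2$ and $n\ge4$, there is a design with $\operatorname{Re}F>0$ on the unit circle and price at most $4\sqrt n$.*

*(iii) For any $\gamma$, every passive design has price $\Omega(\sqrt n)$.*

## 3 Linearized Mean-Field Model

### 3.1 Transfer function and price

The *score* of a design is
$$
H(x,x')=\frac{d}{d\zeta}\log P_\zeta(x,x')\Big|_{\zeta=0},
$$
defined on the support of $P$. For functions of two states, write
$$
(H,H')=\sum_{x,x'}\pi(x)P(x,x')H(x,x')H'(x,x').
$$
Let $Dg(x,x')=g(x')-Pg(x)$. The design generated by $h$ has score $Dh$, and $(Dh,Dg)=\Gamma(h,g)$.

**Lemma 3.1.** *For real $g$, let*
$$
V(g)=\|g\|^2-\|Sg\|^2=\sum_x\pi(x)\operatorname{Var}_{S(x,\cdot)}(g).
$$
*Then*
$$
\Gamma(g)=\gamma(1-\gamma)\|(I-S)g\|^2+\gamma V(g),\tag{1}
$$
$$
2\gamma(1-\gamma)\,\mathcal E(g)\le\Gamma(g)\le2\gamma\,\mathcal E(g).\tag{2}
$$

*Proof.* Expanding $\|Pg\|^2$ gives $\Gamma(g)=2\gamma\mathcal E(g)-\gamma^2\|(I-S)g\|^2$. Expanding $\|Sg\|^2$ gives $2\mathcal E(g)=\|(I-S)g\|^2+V(g)$. Both claims follow. ∎

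**Proposition 3.2.** *For every design,*
$$
F(q)=(H,Dr_q),\qquad \mathcal R=\frac{(H,H)\,\Gamma(f)}{F(1)^2}.\tag{3}
$$

*Proof.* Linearizing the mean-field model, as in [1, Prop. 3.1], gives
$$
F_k=\sum_{x,x'}\pi(x)P(x,x')H(x,x')\,P^ku(x').
$$
This equals $(H,DP^ku)$, because $\sum_{x'}P(x,x')H(x,x')=0$. The first formula follows.

Differentiate $\pi_\zeta P_\zeta f=\pi_\zeta f$ to obtain
$$
\pi_\zeta(\mathcal U)-\pi(\mathcal U)=\zeta F(1)+o(\zeta).
$$
Expanding the logarithm gives $K(P_\zeta\|P)=\frac12\zeta^2(H,H)+o(\zeta^2)$. For the IPD we have $H=Df$, and hence $K^*(\delta)\sim\delta^2/(2\Gamma(f))$ as $\delta\to0$. This gives the second formula. ∎

The lower bounds for Theorems 2.1 and 2.3 each use the constraint at a single point $q$.

**Lemma 3.3.** *Let $w=f+s\operatorname{Re}r_q$, where $s\ge0$ and $|q|\le1$. Every design with $\operatorname{Re}F(q)\ge0$ has price $\mathcal R\ge\Gamma(f)/\Gamma(w)$.*

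*Proof.* By Cauchy–Schwarz,
$$
0<F(1)\le F(1)+s\operatorname{Re}F(q)=(H,Dw)\le\sqrt{(H,H)\,\Gamma(w)}.
$$
Substitute in (3). ∎

### 3.2 The sector condition and the SPD

**Lemma 3.4.** *For real $g,g'$,*
$$
\langle g,(I-S)g'\rangle^2\le\csc^2(\pi/d)\,\mathcal E(g)\,\mathcal E(g').
$$

*Proof.* The flow $\pi(x)S(x,x')$ is balanced at each state, so it is a nonnegative combination of simple directed cycles. The form $\langle g,(I-S)g'\rangle$ is the same combination of the forms $g^{\mathsf T}(I-T)g'$, where $T$ is the shift on a cycle of length $\ell\le d$. Loops contribute zero.

The matrix $I-T$ is normal, and its nonzero eigenvalues $z_k=1-e^{2\pi jk/\ell}$ satisfy
$$
|z_k|/\operatorname{Re}z_k=\csc(\pi k/\ell)\le\csc(\pi/d).
$$
Apply Cauchy–Schwarz over the eigenvectors, and then over the cycles. ∎

**Lemma 3.5.** *Let $v$ have mean zero, with $\langle v,f\rangle>0$. Suppose that $\langle v,g\rangle^2\le c\,\mathcal E(g)$ for all real $g$. The design generated by $h=Z^\triangledown v$ has $F(q)=\langle v,r_q\rangle$, and*
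$$
\mathcal R\le\frac{c\,\mathcal E(f)}{(1-\gamma)\langle v,f\rangle^2}.
$$

*Proof.* We have $\Gamma(h,g)=\langle v,g\rangle$ for all $g$, which gives the formula for $F$. By (2),
$$
\Gamma(h)^2=\langle v,h\rangle^2\le c\,\mathcal E(h)\le\frac{c\,\Gamma(h)}{2\gamma(1-\gamma)}.
$$
Insert the resulting bound on $(H,H)=\Gamma(h)$ in (3), together with $\Gamma(f)\le2\gamma\mathcal E(f)$. ∎

**Proof of Theorem 2.1(i).** Take $v=u=\gamma(I-S)f$. Then $\langle v,f\rangle=\gamma\mathcal E(f)$. By Lemma 3.4, Lemma 3.5 applies with $c=\gamma^2\csc^2(\pi/d)\,\mathcal E(f)$. ∎

### 3.3 Level sets and the ramp design

The improvement from $d^2$ to $d$ comes from replacing the sector condition with a level-set argument.

**Lemma 3.6.** *Let $\mathcal Q$ be a positive semidefinite quadratic form that vanishes on constants. If $\mathcal Q(1_A)\le c\,\mathcal E(1_A)$ for every $A\subset\mathsf X$, then $\mathcal Q(g)\le c(d-1)\,\mathcal E(g)$ for every real $g$.*

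*Proof.* Up to a constant, $g=\sum_{i=1}^{d-1}a_i1_{A_i}$, with $a_i\ge0$ and nested sets $A_i$. Along any transition, the increments of these indicators have the same sign. Hence $\mathcal E(g)\ge\sum a_i^2\,\mathcal E(1_{A_i})$. By Cauchy–Schwarz, $\mathcal Q(g)\le(d-1)\sum a_i^2\,\mathcal Q(1_{A_i})$. ∎

The stationary flows into and out of $A$ both equal $\mathcal E(1_A)$. Consequently, in $L_1(\pi)$,
$$
\|(I-S)1_A\|_1=2\,\mathcal E(1_A).\tag{4}
$$

Denote $\mathcal W(g,g')=\langle g,Wg'\rangle$.

**Lemma 3.7.** *For real $g$,*
$$
\frac{\mathcal E(g)}{2J}\le\mathcal W(g)\le2J(d-1)\,\mathcal E(g).
$$

*Proof.* Since $|(I-S^t)1_A|\le1$, and $S$ is a contraction in $L_1(\pi)$,
$$
\|(I-S^t)1_A\|^2\le\|(I-S^t)1_A\|_1\le t\,\|(I-S)1_A\|_1=2t\,\mathcal E(1_A).
$$
So $\mathcal W(1_A)\le2J\mathcal E(1_A)$, and Lemma 3.6 gives the upper bound.

For the lower bound, define
$$
e_t=t^{-1}\langle g,(I-S^t)g\rangle,\qquad x_t=t^{-1}\|(I-S^t)g\|^2 .
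$$
Since $(S^*)^t$ is a contraction, $\|(I-S^t)^*g\|^2\le2te_t$. The identity $2(I-S^t)-(I-S^{2t})=(I-S^t)^2$ then gives
$$
e_t-e_{2t}=\frac1{2t}\big\langle(I-S^t)^*g,\,(I-S^t)g\big\rangle\le\sqrt{e_tx_t/2}.
$$
It follows that $\sqrt{e_t}-\sqrt{e_{2t}}\le\sqrt{x_t/2}$. Sum over $t=1,2,4,\dots,2^{J-1}$, and use Cauchy–Schwarz:
$$
\sqrt{e_1}-\sqrt{e_{2^J}}\le\sqrt{J\,\mathcal W(g)/2}.
$$
Finally, $e_1=\mathcal E(g)$, and $e_{2^J}\le2^{1-J}\operatorname{Var}_\pi(g)\le e_1/4$ by the choice of $J$. ∎

**Proof of Theorem 2.2.** Apply Lemma 3.5 with $v=Wf$. This function has mean zero, and $\langle v,f\rangle=\mathcal W(f)>0$. By Cauchy–Schwarz and Lemma 3.7, we may take $c=2J(d-1)\mathcal W(f)$. The bound $\mathcal E(f)\le2J\mathcal W(f)$ then gives (ii).

For (i), fix $|q|\le1$. Let $g=\sum_kq^kP^kf$, which is nonzero and has mean zero. With $r=r_q=(I-P)g$, we have $f=(1-q)g+qr$, and so
$$
F(q)=\mathcal W(f,r)=(1-\bar q)\,\mathcal W(g,r)+\bar q\,\mathcal W(r).
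$$
Since $Pg=g-r$,
$$
2\operatorname{Re}\mathcal W(g,r)=\mathcal W(g)-\mathcal W(Pg)+\mathcal W(r).
$$
Combining these identities gives
$$
2\operatorname{Re}[(1-q)F(q)]=|1-q|^2\big[\mathcal W(g)-\mathcal W(Pg)\big]+(1-|q|^2)\,\mathcal W(r).
$$
The matrices $P$ and $S$ commute, so
$$
\mathcal W(g)-\mathcal W(Pg)=\sum_{k<J}2^{-k}\,\Gamma\big((I-S^{2^k})g\big)\ge\Gamma\big((I-S)g\big).
$$
This is positive by (2), because $(I-S)g$ is nonzero and has mean zero. ∎

### 3.4 Removing undershoot

**Proof of Theorem 2.3(i).** Let $\mathcal C$ be the convex set of finite sums
$$
w=f+\sum_{t\ge1}c_t(f-P^tf),\qquad c_t\ge0 .
$$
Let $h$ minimize $\Gamma$ over the closure of $\mathcal C$. The optimality conditions give
$$
\Gamma(h,f-P^tf)\ge0\quad(t\ge1),\qquad \Gamma(h,f)\ge\Gamma(h).
$$
For the design generated by $h$, the quantity $\Gamma(h,f-P^tf)$ is the step response at time $t$. So there is no undershoot, and $F(1)\ge\Gamma(h)$. By (3), it suffices to prove
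$$
\Gamma(f)\le\frac{d-1}{1-\gamma}\,\Gamma(w),\qquad w\in\mathcal C.\tag{5}
$$
Indeed, (5) extends to $w=h$, and then $F(1)>0$ and $\mathcal R\le\Gamma(f)/\Gamma(h)$.

With $c=\sum c_t$, we have $f=Mw$, where
$$
M=\frac1{1+c}\sum_{k\ge0}\Big(\frac{\sum_tc_tP^t}{1+c}\Big)^k .
$$
This is a transition matrix that preserves $\pi$ and commutes with $S$. Since $|M1_A-\frac12|\le\frac12$, equation (4) gives
$$
\mathcal E(M1_A)=\big\langle M1_A-\tfrac12,\;M(I-S)1_A\big\rangle\le\tfrac12\|(I-S)1_A\|_1=\mathcal E(1_A).
$$
By Lemma 3.6, $\mathcal E(f)\le(d-1)\mathcal E(w)$. Now (5) follows from (2). ∎

## 4 Examples

### 4.1 Cyclic loads

The quadratic lower bounds come from a lightly damped oscillating mode.

**Lemma 4.1.** *Let $\psi$ be an eigenfunction of $P$ with a non-real eigenvalue $\lambda$. Write $(1+\lambda)/(1-\lambda)=a+jb$, and for $s>0$ define*
$$
\nu=\frac{(2+s)a+jsb}{(1+s)(2a+s)} .
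$$
*Choose $\mathcal U$ so that $f=\operatorname{Im}(\nu\psi)$. Then there is $q$ on the unit circle such that $f+s\operatorname{Re}r_q=\operatorname{Im}\psi$.*

*Proof.* Since $|\lambda|<1$, we have $a>0$ and $\pi(\psi)=0$. The required $\mathcal U$ is $(I-P)\operatorname{Im}(\nu\psi)$, plus a constant that makes it nonnegative.

Let $\kappa=a+jb$, $q=e^{j\theta}$ and $\omega=\cot(\theta/2)$. Then $\operatorname{Re}r_q=\operatorname{Im}(m\nu\psi)$, where
$$
m=(1-\lambda)\sum_{k\ge0}\lambda^k\cos k\theta=\frac{(1-\lambda)(1-\lambda\cos\theta)}{1-2\lambda\cos\theta+\lambda^2}=\frac{\omega^2+\kappa}{\omega^2+\kappa^2}.
$$
Choose $\theta$ so that $\omega^2=|\kappa|^2/(1+s)$. Then
$$
1+sm=\frac{(1+s)(\kappa+\bar\kappa+s)}{\bar\kappa+(1+s)\kappa}=\frac1\nu ,
$$
as required. ∎

**Proof of Theorem 2.1(ii).** Let $\phi=\pi/n$, $\rho=e^{j\phi}\cos\phi$, and $\beta=\cos^n\phi$. The states are $0,\dots,2n-1$. Under $S$, each $x<2n-1$ moves to $x+1$. The last state moves to $0$ with probability $\beta$, and to $n$ otherwise.

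The function $\psi(x)=\rho^x$ satisfies $S\psi=\rho\psi$. At the last state this follows from $\rho^n=-\beta$, since both sides equal $\beta^2$.

Apply Lemma 4.1 with $\lambda=1-\gamma+\gamma\rho$ and $s=2$. From $1/(1-\rho)=1+j\cot\phi$ we get $a+1=2/\gamma$ and $b=(2/\gamma)\cot\phi$. Hence
$$
\operatorname{Im}\nu=\frac{b}{3(a+1)}=\tfrac13\cot\phi .
$$

The function $w=\operatorname{Im}\psi$ vanishes at both $0$ and $n$, so $V(w)=0$. Also $|(I-S)w|\le|1-\rho|=\sin\phi$. By (1),
$$
\Gamma(w)\le\gamma(1-\gamma)\sin^2\phi .
$$

On the other hand, $f(0)-f(n)=(1+\beta)\operatorname{Im}\nu$. The last state has mean return time $n(1+\beta)$ under $S$, so its stationary probability is the reciprocal of this. Therefore
$$
\Gamma(f)\ge\gamma V(f)=\frac{\gamma\,\beta(1-\beta^2)\cot^2\phi}{9n}.
$$
Finally,
$$
1-\beta^2=\sin^2\phi\sum_{k=0}^{n-1}\cos^{2k}\phi\ge n\beta^2\sin^2\phi,
$$
and Lemma 3.3 gives the bound. ∎

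**Proof of Theorem 2.1(iii).** On $\mathbb Z_n$, let $S$ advance by one with probability $\eta$, and stay otherwise. Let $\psi$ be a nonzero multiple of $e^{2\pi jx/n}$. In Lemma 4.1,
$$
a=\frac1{\gamma\eta}-1,\qquad b=\frac{\cot(\pi/n)}{\gamma\eta}.
$$
Since $n\ge3$, the quantity $\Gamma(\operatorname{Im}(c\psi))$ is proportional to $|c|^2$ for $c\in\mathbb C$. Lemma 3.3, with $w=\operatorname{Im}\psi$, gives $\mathcal R\ge|\nu|^2$. The first claim follows from
$$
\lim_{s\to\infty}\lim_{\eta\to0}\nu=\tfrac12\big(1+j\cot(\pi/n)\big).
$$

For the on/off load, choose the multiple in $\psi$ so that the centered power above is $u_1(x)=\frac14\sin(2\pi x/n)$. Add a mode $m\in\{0,1\}$, and let $\mathcal U=m$. Under $S$, the coordinate $x$ moves to $x'$ as before. The mode is then drawn afresh, and equals one with probability $\frac12+u_1(x')$.

Now $u=u_1+u_2$, where $Su_2=0$ and $|u_2|\le1$. So $r_q$ gains the term $u_2/(1-(1-\gamma)q)$. Keep the same $s$ and $q$ in $w=f+s\operatorname{Re}r_q$. Since $\Gamma^{1/2}$ is a seminorm bounded by $\|\cdot\|$, each of $\Gamma(f)^{1/2}$ and $\Gamma(w)^{1/2}$ changes by at most $(1+s)/\gamma$.

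Before this change,
$$
\Gamma(f)=|\nu|^2\,\Gamma(w)=\frac{1-\gamma\eta}{\gamma\eta}\,\|u_1\|^2 ,
$$
which diverges as $\eta\to0$. For each fixed $s$, the limit of $\Gamma(f)/\Gamma(w)$ is therefore unchanged. ∎

### 4.2 A load with two programs

This load chooses between the programs *off–on–on* and *on–off–off*. The choice that uses more energy overall uses less at first.

**Proof of Theorem 2.3(ii).** Let $d=6m$. The states are $(\sigma,k)$, with $\sigma=\pm1$ and $0\le k<3m$. Under $S$, the counter $k$ advances by one and $\sigma$ is kept. From $k=3m-1$, the load moves to $(1,0)$ or $(-1,0)$ with equal probability. Let
$$
\mathcal U(\sigma,k)=\tfrac12(1+\sigma a_k),
$$
where $a_k=-1$ for $k<m$, and $a_k=1$ otherwise.

The pmf $\pi$ is uniform, and every edge has probability at least $1/2$. Follow a simple path from a minimum of $g$ to a maximum. Cauchy–Schwarz gives
$$
\mathcal E(g)\ge\frac{(\max g-\min g)^2}{4d^2}\ge\frac{\operatorname{Var}_\pi(g)}{d^2},
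$$
so $\tau\le d^2$.

Introduce the variable
$$
\xi=\frac{\gamma q}{1-(1-\gamma)q},\qquad\text{so that}\qquad I-qP=\big(1-(1-\gamma)q\big)(I-\xi S).\tag{6}
$$
The map $q\mapsto\xi$ is a bijection of $[0,1]$. For $q$ in this interval, $r_q$ is a positive multiple of $\sigma R_\xi(k)$, where
$$
R_\xi(k)=\sum_{i=k}^{3m-1}\xi^{i-k}a_i,\qquad R_\xi(3m)=0 .
$$
We have $R_1(0)=m$. Choose $\xi$ with $\xi^m=1/4$. The AM–GM inequality gives $\sum_{i<m}\xi^i\ge m/2$, and hence
$$
R_\xi(0)=\Big(-1+\frac14+\frac1{16}\Big)\sum_{i<m}\xi^i\le-\frac{11m}{32}.
$$
There is thus $s\in(0,3)$ for which $w=\sigma(R_1+sR_\xi)$ vanishes at $k=0$. This gives $V(w)=0$.

The increments of $R_1$ have modulus one, and
$$
|R_\xi(k)-R_\xi(k+1)|=|a_k-(1-\xi)R_\xi(k+1)|\le2 .
$$
So $|(I-S)w|\le7$, and (1) gives $\Gamma(w)\le49\gamma(1-\gamma)$. In contrast,
$$
\Gamma(\sigma R_1)\ge\gamma V(\sigma R_1)=\gamma m/3 .
$$
Up to a common positive factor, $\sigma R_1$ and $w$ are the functions $f$ and $w$ of Lemma 3.3. Therefore $\mathcal R\ge m/(147(1-\gamma))$. ∎

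### 4.3 Pool pumps on a timer

For the symmetric timer, a design is determined to first order by $b(x)=\frac{d}{d\zeta}P_\zeta(x,x+1)\big|_{\zeta=0}$. These numbers can be chosen freely. Define
$$
c_k=b(2n-1-k)-b(n-1-k),\qquad c(\xi)=\sum_{k=0}^{n-1}c_k\xi^k .
$$
The index $k$ counts the steps to the last state of the current mode.

**Proposition 4.2.** *With $\xi$ as in (6),*
$$
F(q)=\frac{c(\xi)}{2n\,\big(1-(1-\gamma)q\big)(1+\xi^n)},\qquad \mathcal R\ge\frac{n\sum_kc_k^2}{c(1)^2}.\tag{7}
$$
*Equality holds if $b$ is antisymmetric, meaning that $b(x+n)=-b(x)$.*

*Proof.* Let $\nabla g(x)=g(x+1)-g(x)$. Then
$$
(H,Dg)=\frac1{2n}\sum_xb(x)\nabla g(x),\qquad (H,H)=\frac{\sum_xb(x)^2}{2n\gamma(1-\gamma)}.
$$
The operator $\nabla$ commutes with $P$, and $\nabla u=1_{\{2n-1\}}-1_{\{n-1\}}$. By (6), for $0\le k<n$,
$$
\nabla r_q(2n-1-k)=-\nabla r_q(n-1-k)=\frac{\xi^k}{\big(1-(1-\gamma)q\big)(1+\xi^n)} .
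$$
This gives the formula for $F$. By (1), $\Gamma(f)=(1-\gamma)/(4\gamma)$, so (3) becomes $\mathcal R=2n\sum b(x)^2/c(1)^2$. Finally, $\sum c_k^2\le2\sum b(x)^2$, with equality when $b$ is antisymmetric. ∎

**Proof of Theorem 2.4(i).** The design generated by $h$ has $b=\gamma(1-\gamma)\nabla h$. For $h=\mathcal U$, this is antisymmetric and only $c_0$ is nonzero, so $\mathcal R=n$.

For the SPD, $(H,Dg)=\langle u,g\rangle$ for all $g$. Thus $b(x-1)-b(x)=u(x)$, and also $\sum b(x)=0$. The unique solution is antisymmetric, with $c_k=n/2-k$. Substitute $c(1)=n/2$ and $\sum c_k^2=n(n^2+2)/12$ in (7). ∎

**Proof of Theorem 2.4(ii).** Take $b$ antisymmetric with $c_k=\alpha^k$, where $0\le\alpha<1$. Put $a=\alpha^n$, and suppose that
$$
n(1-\gamma)(1-\alpha)^2\ge\frac{1+a}{1-a}.\tag{8}
$$
With $\eta=1-\gamma(1-\alpha)$, equation (7) gives
$$
2nF(q)=\frac1{1-\eta q}\cdot\frac{1-a\xi^n}{1+\xi^n},\qquad \mathcal R=n\,\frac{1-\alpha}{1+\alpha}\cdot\frac{1+a}{1-a}.
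$$
Clearly $F(1)>0$. Fix $q\ne1$ on the unit circle, and let $\vartheta_1,\vartheta_2$ be the arguments of the two factors of $2nF(q)$. The first factor has positive real part, and
$$
\tan^2\vartheta_1<\frac{|1-q|^2}{\gamma^2(1-\alpha)^2}.
$$

For the second, let $\varrho=|\xi|^n$. From $|\xi|^{-2}=1+(1-\gamma)|1-q|^2/\gamma^2$ we obtain
$$
\varrho^{-2}-1\ge n(1-\gamma)|1-q|^2/\gamma^2 .
$$
The second factor lies in the disk with real diameter $\big[\frac{1-a\varrho}{1+\varrho},\frac{1+a\varrho}{1-\varrho}\big]$. So it has positive real part, and
$$
\tan^2\vartheta_2\le\frac{(1+a)^2\varrho^2}{(1-\varrho^2)(1-a^2\varrho^2)}\le\frac{1+a}{1-a}\cdot\frac{\gamma^2}{n(1-\gamma)|1-q|^2}.
$$
By (8), $|\tan\vartheta_1\tan\vartheta_2|<1$. Hence $|\vartheta_1|+|\vartheta_2|<\pi/2$, and $\operatorname{Re}F(q)>0$.

For $\gamma\le1/2$ and $n\ge4$, choose $\alpha=1-2/\sqrt n$. Then $a<1/3$, so (8) holds and $\mathcal R\le4\sqrt n$. ∎

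For the values $n=48$ and $\gamma=1/6$ used in [1], the choice $\alpha=0.84$ satisfies (8) and gives $\mathcal R<4.2$.

**Proof of Theorem 2.4(iii).** Let
$$
p(\xi)=\big(\gamma+(1-\gamma)\xi\big)c(\xi)=\sum_{k=0}^np_k\xi^k,\qquad N^2=\sum_kp_k^2 .
$$
Then $p(1)=c(1)>0$ and $N^2\le\sum c_k^2$. By (7), it suffices to show that $p(1)=O(n^{1/4}N)$.

We have $2n\gamma F(q)=p(\xi)/(1+\xi^n)$ and $1/q=1-\gamma+\gamma/\xi$. Passivity and the maximum principle give $\operatorname{Re}F\ge0$ on the closed unit disk. Therefore
$$
\operatorname{Re}\frac{p(\xi)}{1+\xi^n}\ge0\qquad\text{whenever }\operatorname{Re}(1/\xi)\ge1.\tag{9}
$$
Below, $l$ ranges over the odd integers in $(0,n)$. Define
$$
\omega_l=e^{j\pi l/n},\qquad M_l=\max_{y\in\mathbb C,\ |y|\le1}|p(\omega_le^{y/n})| .
$$

**Step 1: The DC gain.** Comparing residues, and the values at $0$ and $\infty$, gives
$$
\frac{p(\xi)}{1+\xi^n}=\frac{p_0+p_n}2+\frac1{2n}\sum_{\omega^n=-1}p(\omega)\,\frac{\omega+\xi}{\omega-\xi}.
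$$
Set $\xi=1$ and pair conjugate roots:
$$
p(1)=p_0+p_n+\frac2n\sum_l\cot\Big(\frac{\pi l}{2n}\Big)\operatorname{Im}p(\omega_l).\tag{10}
$$

**Step 2: Passivity near each resonance.** We claim that
$$
\operatorname{Im}p(\omega_l)\le M_l\min\{1,\;32\,l/\sqrt n\}.\tag{11}
$$
The bound $M_l$ is trivial, so we may assume that $\delta:=4l/\sqrt n\le1/2$.

The function
$$
\Phi(y)=\frac{p(\omega_le^{y/n})}{1-e^y}+\frac{p(\omega_l)}y
$$
is analytic for $|y|\le1$. On $|y|=1$ we have $|1-e^y|\ge3-e>1/4$. Hence $|\Phi|\le5M_l$ throughout the disk.

Take $y=-\delta^2+j\delta$ and $\xi=\omega_le^{y/n}$. Since $\pi l+\delta\le4l\le n$, and $\cos x\ge e^{-x^2}$ on $[0,1]$,
$$
\operatorname{Re}(1/\xi)=e^{\delta^2/n}\cos\frac{\pi l+\delta}n\ge e^{\delta^2/n-16l^2/n^2}=1 .
$$
Also $1+\xi^n=1-e^y$. So (9) gives
$$
0\le\operatorname{Re}\Big[\Phi(y)-\frac{p(\omega_l)}y\Big]\le5M_l+\frac{\delta^2M_l-\delta\operatorname{Im}p(\omega_l)}{|y|^2}.
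$$
As $|y|^2\le\frac54\delta^2$, we obtain $\operatorname{Im}p(\omega_l)\le8\delta M_l$. This proves (11).

**Step 3: A sampling inequality.** Expand
$$
p(\omega e^{y/n})=\sum_{i\ge0}\frac{y^i}{i!}\,p^{[i]}(\omega),\qquad p^{[i]}(\omega)=\sum_k(k/n)^ip_k\omega^k .
$$
Parseval's identity on the $2n$-th roots of unity gives $\sum_l|p^{[i]}(\omega_l)|^2\le2nN^2$. By Minkowski's inequality,
$$
\Big(\sum_lM_l^2\Big)^{1/2}\le e\sqrt{2n}\,N .
$$

The coefficient of $\operatorname{Im}p(\omega_l)$ in (10) lies between $0$ and $4/(\pi l)$. Combining the three steps with Cauchy–Schwarz,
$$
p(1)\le2N+\frac{4e}\pi\sqrt{2n}\,N\Big(\sum_{l\ge1}\min\{l^{-2},\,1024/n\}\Big)^{1/2}.
$$
The last sum is $O(n^{-1/2})$, so $p(1)=O(n^{1/4}N)$. ∎

## 5 Conclusions

For small signals and geometrically sampled loads, the individual and system perspectives of [1] conflict by a factor of order $d^2/(1-\gamma)$ in the worst case. The SPD has the best possible order in this sense. Large savings remain available on particular loads, or when the operator can accept a weaker property than passivity.

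The bounds for minimum phase still differ by a factor of order $\log^2(8\tau)$, and the exact constant for passivity is not determined. Large signals and uncontrollable randomness are not treated here.
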